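# On efficient estimation of periodic signals in a diffusion on the torus with unknown Hölder drift

Claude

*Autonomous unpublished manuscript*

**Abstract:** A diffusion on the $d$-dimensional torus, with unit diffusion matrix, is observed continuously over $n$ periods. Its drift is the sum of a parametrized signal of known period and an unknown vector field from a given Hölder ball of order $\alpha\in(0,1]$. If the parametrization is smooth and the oscillating part of the signal determines the parameter stably, we construct an estimator which attains the semiparametric information bound, for every $d\ge2$ and every $\alpha$. Oscillation is essential. A constant signal, made identifiable by centering the vector field, can be estimated at rate $n^{-1/2}$ if $d<4\alpha+4$, whereas for $d>4\alpha+4$ its minimax error is at least of order $(\log n/n)^{1/2}$. **MSC: 62 M 05, 62 G 20, 60 J 60**

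Höpfner and Kutoyants [HK 10] prove local asymptotic normality (LAN) for a periodic signal in the drift of a scalar diffusion, and construct efficient estimators. Their score and their estimators require that the state-dependent part $b$ of the drift be known. The same holds in work on unknown periods [HK 10b] and on multidimensional systems [H 19]; in [DFK 10], $b$ is linear with unknown slope. We ask what can be learned about the signal when the system which receives it has many components and is unknown. We work on the torus with unit diffusion matrix, so that ergodicity is automatic.

The model resembles partially linear regression with the state as covariate, and this analogy predicts failure. Ritov and Bickel [RB 90] show that the information bound in such a regression need not be attainable. For closely related functionals, Robins et al. [RTLV 09] show that the rate $n^{-1/2}$ is lost once the mean smoothness of the nuisance functions falls below $d/4$. The efficiency results for multidimensional diffusions known to us concern time-homogeneous models, and restrict either the dimension (Nickl and Ray [NR 20]) or the smoothness in terms of the dimension (Dalalyan and Reiß [DR 07], Giordano and Ray [GR 25]).

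We prove that an oscillating signal can be estimated efficiently without any relation between dimension and Hölder exponent (theorem 1.1). For a constant signal there is a critical dimension, $4\alpha+4$ (theorem 1.2). Heuristically, fine structure in $b$ acts as a ratchet (cf. [R 02]) and produces a mean velocity. In high dimension this velocity cannot be told from a constant signal of size $n^{-1/2}$. But it hardly varies over the period, so it cannot imitate an oscillating signal.

As in [HK 10], we cut the path into segments and use Le Cam's one-step correction. The bias of this correction is, up to negligible terms, a polynomial in the error of a preliminary estimator of $b$. Estimating such polynomials order by order is the idea of higher order influence functions [RLTV 08]. That method needs different observations with nearby covariates, and these are lacking in high dimension. We show instead that a *single* segment carries an almost unbiased estimator of each polynomial (proposition 2.1). The construction combines Lévy's midpoint decomposition of Brownian motion with a Calderón reproducing formula. A qualitative antecedent is [AE 04], where one trajectory of a random walk reveals the law of its environment.

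## 1. Efficient estimation with unknown drift

Fix $d\ge2$, $0<\alpha\le1$ and $M>0$. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, write $|x|$ for the distance to $0$. Let $\|\cdot\|_\alpha$ be the sum of the supremum norm and the $\alpha$-Hölder seminorm, and put $\mathcal B=\{b:\mathbb T^d\to\mathbb R^d:\|b\|_\alpha\le M\}$. We observe the weak solution of
$$
d\xi_t=[S(\vartheta,t)+b(\xi_t)]\,dt+dW_t,\qquad 0\le t\le n, \tag{1}
$$
where $b\in\mathcal B$ and $\vartheta\in\Theta$ are unknown. The set $\Theta\subset\mathbb R^{d'}$ is bounded, open and convex. The signal $S:\overline\Theta\times\mathbb R\to\mathbb R^d$ is continuous and $1$-periodic in $t$. Its oscillating part is $S^\circ(\vartheta,t)=S(\vartheta,t)-\int_0^1S(\vartheta,s)ds$. Our assumptions are as follows.

**(H1)** The map $\zeta\mapsto S(\zeta,\cdot)$ is differentiable from $\overline\Theta$ to $L^2[0,1]$. Its derivative $\dot S(\zeta,t)$, a $d\times d'$ matrix, is bounded and measurable, and $\|\dot S(\zeta,\cdot)-\dot S(\vartheta,\cdot)\|_2\le C|\zeta-\vartheta|^{\alpha_0}$ for some $\alpha_0>0$.

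**(H2)** For some $c>0$, $\ \|S^\circ(\zeta,\cdot)-S^\circ(\vartheta,\cdot)\|_2\ge c|\zeta-\vartheta|$ on $\overline\Theta$.

The process has a unique periodic invariant density $p(t,x)$, bounded and bounded away from $0$ (theorem A below). Writing $\iint$ for the integral over $[0,1]\times\mathbb T^d$, we define
$$
w(t,x)=\dot S(\vartheta,t)-\frac{\int_0^1\dot S(\vartheta,s)\,p(s,x)\,ds}{\int_0^1p(s,x)\,ds},\qquad 
\mathcal I=\iint w^\top w\;p . \tag{2}
$$
By (H2), $\mathcal I=\mathcal I^{(\vartheta,b)}$ is uniformly positive definite. Throughout, $O_P$ and $o_P$ are uniform in $\vartheta$, $b$ and the starting point.

**1.1 Theorem:** Assume (H1)+(H2). For every $d\ge2$, $\alpha\in(0,1]$ and $M>0$ there are estimators $\vartheta_n^*$ such that, uniformly over $\Theta\times\mathcal B$,
$$
\sqrt n\,(\vartheta_n^*-\vartheta)=\mathcal I^{-1}\frac1{\sqrt n}\int_0^nw(t,\xi_t)^\top dW_t+o_P(1). \tag{3}
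$$

The proof is in section 2. To interpret (3), let $\|b\|_\alpha<M$ and consider the local parameters $(\vartheta+u/\sqrt n,\ b+f/\sqrt n)$ with $f$ smooth. Girsanov's theorem, (4) below and the martingale central limit theorem give LAN, with score $n^{-1/2}\int_0^n(\dot Su+f)\cdot dW$ and information $\iint|\dot Su+f|^2p$. Now $wu$ is the residual of $\dot Su$ after projection in $L^2(p)$ on the functions of $x$. Hence $\mathcal N(0,\mathcal I^{-1})$ is the bound in the convolution and local asymptotic minimax theorems [VW 96, section 3.11]. Le Cam's third lemma applied to (3) gives

**1.1' Corollary:** Under (H1)+(H2), at every $(\vartheta,b)$ with $\|b\|_\alpha<M$, the sequence $\vartheta_n^*$ is regular with limit law $\mathcal N(0,\mathcal I^{-1})$, and thus efficient.

Condition (H2) excludes constant signals. These become identifiable if we restrict $b$ to $\mathcal B_0=\{b\in\mathcal B:\int b=0\}$. Their efficient information at $(\vartheta,b)=(0,0)$ is then the identity matrix, as if $b$ were known. In high dimension this is misleading.

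**1.2 Theorem:** Consider (1) with $S(\vartheta,t)=\vartheta\in\mathbb R^d$, $|\vartheta|<1$, and $b\in\mathcal B_0$.

a) If $d<4\alpha+4$, there are estimators with $\hat\vartheta_n-\vartheta=O_P(n^{-1/2})$.

b) If $d>4\alpha+4$, there is $c>0$ such that
$$
\liminf_{n\to\infty}\ \inf_{\hat\vartheta_n}\ \sup_{\vartheta,b}\ P_{\vartheta,b}\Big(|\hat\vartheta_n-\vartheta|\ge c\sqrt{\log n/n}\Big)\ \ge\ \tfrac14 .
$$
This remains true if $\vartheta$ is restricted to a line through $0$ and $(\vartheta,b)$ to any neighbourhood of $(0,0)$.

The proof is in section 3. Together, the two theorems decide the question for linear families in high dimension.

**1.2' Corollary:** Let $d>4\alpha+4$, $b\in\mathcal B_0$ and $S(\vartheta,t)=\sum_j\vartheta_jS_j(t)$, $|\vartheta|<1$, with linearly independent continuous $1$-periodic functions $S_j$. A uniformly $\sqrt n$-consistent estimator of $\vartheta$ exists if and only if the span of the $S_j$ contains no nonzero constant.

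Indeed, (H1)+(H2) hold if there is no such constant, and theorem 1.2 b) applies to a submodel if there is one.

**1.3 Example:** Let $f$ be continuous and piecewise $C^2$ with minimal period $1$, let $e$ be a unit vector, and put $S(\vartheta,t)=\vartheta_2f(t-\vartheta_1)e$. Let the phase range over an open interval of length less than $1$, and the amplitude over a bounded open interval bounded away from $0$. Then (H1) holds with $\alpha_0=\frac12$. Condition (H2) follows by compactness, since $\vartheta\mapsto S^\circ(\vartheta,\cdot)$ and its derivative are injective. For Lipschitz $b$, phase and amplitude can therefore be estimated efficiently in every dimension $d\ge2$. A constant input can be estimated at rate $n^{-1/2}$ for $d\le7$, and cannot for $d\ge9$.

## 2. Proofs

Put $M'=2M+\sup|S|$. Call a drift $\beta(t,x)$ *admissible* if it is continuous, $1$-periodic in $t$, and $\sup_t\|\beta(t,\cdot)\|_\alpha\le M'$. Let $\phi_t$ denote the $\mathcal N(0,t\,\mathrm{Id})$ density, periodized when its argument is in $\mathbb T^d$. Constants $c,C$ may change from line to line and are uniform over admissible drifts. We use the following classical facts; part c) follows from a) by Doeblin's argument.

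**Theorem A:** ([F 64, chapter 1], [A 68]) The diffusion with admissible drift has transition operators $P_{s,t}$ with densities $p_{s,t}(x,y)$, and:

a) $c\le p_{s,t}\le C$ for $t-s\ge\frac12$, and $p_{s,t}(x,y)\le C\phi_{2(t-s)}(y-x)$ for $t-s\le1$.

b) For bounded $f$, $P_{s,t}f$ solves the backward equation, and $\|\nabla P_{s,t}f\|_\infty\le C(1+(t-s)^{-1/2})\|f\|_\infty$.

c) There is a unique periodic invariant density $p$, and $|p_{s,t}(x,y)-p(t,y)|\le Ce^{-c(t-s)}$ for $t-s\ge1$.

By c), for bounded periodic $f$, integers $N$ and any starting point,
$$
E\Big|\frac1N\int_0^Nf(t,\xi_t)dt-\iint fp\Big|^2\le \frac{C\|f\|_\infty^2}{N}. \tag{4}
$$
For $0<\tau\le1$, Duhamel's formula reads
$$
p=q+\mathsf K(\beta p),\qquad q(t,\cdot)=\phi_\tau*p(t-\tau,\cdot),\qquad 
\mathsf Kv(t,x)=-\int_0^\tau\!\!\int\nabla\phi_u(x-y)\cdot v(t-u,y)\,dy\,du. \tag{5}
$$
The kernel satisfies
$$
\Gamma(x):=\int_0^\tau|\nabla\phi_u(x)|\,du\le C|x|^{1-d}e^{-c|x|^2/\tau},\qquad \int\Gamma\le C\sqrt\tau . \tag{6}
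$$
Thus $\mathsf K$ has norm at most $C\sqrt\tau$ on $L^2$ and on $L^\infty$. Taking $\tau=1$ in (5), and using that $\beta p$ is bounded, we get
$$
c\le p\le C,\qquad |p(t,x)-p(s,y)|\le C\big(|t-s|^{1/4}+|x-y|^{1/2}\big). \tag{7}
$$

We now consider one segment. Under $P^0$ let $B$ be standard Brownian motion on $[0,L]$, and let $X=x_0+B$ modulo $\mathbb Z^d$. Fix a known admissible drift $\beta_0$, let $Z$ be its Girsanov density, and put $dY=dB-\beta_0(t,X)dt$. The law with drift $\beta_0+g$ has density $Z\mathcal E^g$, where
$$
\mathcal E^g=\exp\Big(\int_0^Lg(X)\cdot dY-\frac12\int_0^L|g(X)|^2dt\Big).
$$
We write $\|\cdot\|$ for the norm of $L^2(P^0)$. For kernels $\kappa:(\mathbb T^d)^k\to(\mathbb R^d)^{\otimes k}$ put
$$
\langle\kappa,g^{\otimes k}\rangle=\int\kappa(x)\cdot g(x_1)\otimes\dots\otimes g(x_k)\,dx,\qquad 
[\kappa]_a^2=\int|\kappa(x)|^2\prod_{i=2}^k|x_i-x_{i-1}|^a\,dx .
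$$

**2.1 Proposition:** For $K\in\mathbb N$ and $\varepsilon>0$ there are $a\in(d-2,d-1)$, $L\in\mathbb N$ and $C,\delta_0>0$ with the following property. For all $\delta\le\delta_0$, $x_0$, $\beta_0$, $1\le k\le K$ and $\kappa$ with $[\kappa]_a<\infty$, there is $F\in L^2(P^0)$ such that
$$
\|F\|\le C\delta^{-\varepsilon}[\kappa]_a,\qquad 
\big|E^0[F\mathcal E^g]-\langle\kappa,g^{\otimes k}\rangle\big|\le C\delta^{K+1-\varepsilon}[\kappa]_a
$$
for all $g:\mathbb T^d\to\mathbb R^d$ with $\|g\|_\alpha\le M'$ and $\|g\|_\infty\le\delta$.

We need four lemmas. Write $a=d-2+2\mu$, with $\mu\in(0,\frac12)$ to be chosen at the end. Constants may depend on $K$, $\mu$ and $L$.

For $\mathbf r\in[0,1]^k$ and $r_0=0$, define a metric on $\{0,\dots,k\}$ by $\rho(i,j)=|x_i-x_j|+r_i+r_j$ for $i\ne j$; we ignore the null set where points coincide. Put
$$
\mathcal T_{\mathbf r}(x_1,\dots,x_k)=\max_\sigma\prod_{i=1}^k\rho(\sigma_{i-1},\sigma_i)^{-a},
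$$
the maximum being over orderings $\sigma$ of $\{0,\dots,k\}$ with $\sigma_0=0$. Write $\mathcal T=\mathcal T_{\mathbf 0}$, so that $\mathcal T_{\mathbf r}\le\mathcal T$. Let $H_k$ be the space of $(\mathbb R^d)^{\otimes k}$-valued functions in $L^2(\mathcal T\,dx)$. Finally put $\omega_r(x)=r^{-d}(1+|x|/r)^{-d-1}$ and $\omega_{\mathbf r}=\bigotimes_i\omega_{r_i}$.

**2.2 Lemma:** a) Let $\mathcal T_{\mathbf r}^{(j)}$ be the weight formed without the point $j\ge1$. Then $\mathcal T_{\mathbf r}\asymp\mathcal T_{\mathbf r}^{(j)}\max_{i\ne j}\rho(i,j)^{-a}$. In particular $\int\mathcal T\,dx_j\le C\mathcal T^{(j)}$ and $\int\mathcal T\,dx\le C$.

b) If all $r_i>0$, then $\int(\omega_{\mathbf r}*|m|)^2\,\mathcal T\le C\int|m|^2\,\mathcal T_{\mathbf r}$.

**Proof:** a) Put $\rho_*=\min_{i\neq j}\rho(i,j)$. If $j$ stands between $u$ and $v$ in an ordering, then $\rho(u,j)\rho(j,v)\ge\rho_*\rho(u,v)/2$. If it stands last, its step has length at least $\rho_*$. This gives the upper bound.

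Conversely, take a maximizing ordering without $j$. Start at a point nearest to $j$, and move forward until reaching a point $u$ which is last or whose successor $v$ has $\rho(u,v)\ge\rho_*$. Then $\rho(u,j)\le k\rho_*$ and, if $v$ exists, $\rho(j,v)\le(k+1)\rho(u,v)$. Inserting $j$ after $u$ gives the lower bound.

b) Since $0<a<d$, we have $\omega_r*(|\cdot|+s)^{-a}(x)\le C(|x|+s+r)^{-a}$; to check this, distinguish which of $|x|,s,r$ is largest. Using a) in one variable at a time gives $\omega_{\mathbf r}*\mathcal T\le C\mathcal T_{\mathbf r}$. Now apply Jensen's inequality. $\Box$

Define iterated integrals by $\mathsf J_0=1$ and
$$
\mathsf J_k(f_1\otimes\dots\otimes f_k)_t=\int_0^t\mathsf J_{k-1}(f_1\otimes\dots\otimes f_{k-1})_s\,f_k(X_s)\cdot dY_s
$$
for continuous $f_i$, and extend linearly. We omit $t$ when $t=L$. Iterating $d\mathcal E^g=\mathcal E^gg\cdot dY$ gives
$$
\Big\|\mathcal E^g-\sum_{k=0}^K\mathsf J_k(g^{\otimes k})\Big\|\le C\|g\|_\infty^{K+1}. \tag{8}
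$$

**2.3 Lemma:** $\mathsf J_k$ extends to an operator $H_k\to L^2(P^0)$ of norm at most $C$.

**Proof:** Let $m$ be a finite sum of products; such sums are dense in $H_k$. We have $\mathsf J_k(m)_t=\int_0^tU_s\cdot dY_s$, where $U_s$ is the vector $\mathsf J_{k-1}(m(\cdot,x))_s$ evaluated at $x=X_s$. For $y\in\mathbb R^d$ put
$$
\Phi_k(m;t,y)=E^0\big[|\mathsf J_k(m)_t|^2\mid B_t=y\big]\,\phi_t(y).
$$
Given $B_t=y$, we have $dB_s=d\tilde B_s+\frac{y-B_s}{t-s}ds$ with a Brownian motion $\tilde B$. Apply the Itô isometry to the martingale part, and Cauchy–Schwarz with the integrable weight $(t-s)^{\mu-1}$ to the rest. The conditional second moment is at most
$$
C\int_0^t(t-s)^{-\mu}\,E^0\Big[|U_s|^2\Big(1+\frac{|y-B_s|^2}{t-s}\Big)\,\Big|\,B_t=y\Big]ds .
$$
By the Markov property, with $\tilde\phi_u=u^{-\mu}\phi_{2u}$,
$$
\Phi_k(m;t,y)\le C\int_0^t\!\!\int\Phi_{k-1}(m(\cdot,x_0+z);s,z)\,\tilde\phi_{t-s}(y-z)\,dz\,ds .
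$$
The recursion starts from $\Phi_0(m;t,y)\le C|m|^2\tilde\phi_t(y)$. The outermost integral needs no conditioning:
$$
\|\mathsf J_k(m)\|^2\le C\int_0^L\!\!\int\Phi_{k-1}(m(\cdot,x_0+z);s,z)\,dz\,ds .
$$
The periodization of $\int_0^L\tilde\phi_u\,du$ is at most $C|x|^{-a}$. Hence $\|\mathsf J_k(m)\|^2\le C\int|m|^2\prod_{i=1}^k|x_i-x_{i-1}|^{-a}\le C\int|m|^2\mathcal T$. $\Box$

The next two lemmas provide statistics which measure $g$ on a time interval and have mean zero given both endpoints. The first will serve for low frequencies, the second for high frequencies.

**2.4 Lemma:** There is an integer $\ell$, depending only on $d,\alpha,M'$, with the following property. For every starting point and every bounded vector field $f$ there is a functional $\chi(f)$ of the path on $[0,\ell]$ such that, for all bounded $g$,
$$
\|\chi(f)\|\le C\|f\|_\infty,\qquad E^0[\chi(f)\mid X_\ell]=0,\qquad E^0\Big[\chi(f)\int_0^\ell g(X)\cdot dY\Big]=\int f\cdot g .
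$$

**Proof:** Let $\hat E$, $P_{s,t}$, $p_{s,t}$ refer to the drift $\beta_0$, under which $Y$ is a Brownian motion, and let $\ell\ge2$. Put $\bar p=\int_0^1p_{0,s}(x_0,\cdot)ds\ge c$. For bounded $v$ define $N_v=\int_0^1v(X)\cdot dY$ and
$$
u_v(y)=\hat E[N_v\mid X_\ell=y]=\hat E[N_v\,p_{1,\ell}(X_1,y)]\,/\,p_{0,\ell}(x_0,y).
$$
Since $\hat EN_v=0$, theorem A gives $\|u_v\|_\infty\le Ce^{-c\ell}\|v\|_\infty$, with constants independent of $\ell$. By Itô's formula, $u_v(X_\ell)=\int_0^\ell\nabla P_{s,\ell}u_v(X_s)\cdot dY_s$. Therefore
$$
\hat E\Big[(N_v-u_v(X_\ell))\int_0^\ell g\cdot dY\Big]=\int(v-\mathsf Gv)\cdot g\;\bar p,\qquad 
\mathsf Gv=\frac1{\bar p}\int_0^\ell p_{0,s}(x_0,\cdot)\nabla P_{s,\ell}u_v\,ds .
$$
On $L^\infty$ the operator $\mathsf G$ has norm at most $C\ell e^{-c\ell}$. Fix $\ell$ so that this is at most $\frac12$. Take $v=(1-\mathsf G)^{-1}(f/\bar p)$, and let $\chi(f)$ be $N_v-u_v(X_\ell)$ times the Girsanov density of $\beta_0$ on $[0,\ell]$. $\Box$

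From now on $L=1+K\ell$. Fix a smooth even function $\theta$ on $\mathbb R^d$, equal to $1$ for $|\nu|\le1$ and to $0$ for $|\nu|\ge2$. Let $\Pi_r$ be the Fourier multiplier $\theta(r\nu)$, $\nu\in2\pi\mathbb Z^d$.

For dyadic $r\le1$, a *window of scale $r$* is an interval $I=[jr^2,(j+1)r^2]\subset(0,1]$ with integer $j$. If $I=[s,t]$, put
$$
\eta_I=(2B_{(s+t)/2}-B_s-B_t)/r .
$$
This is a standard normal vector, independent of $B$ outside the interior of $I$. We call $x=X_s$ and $z=(B_t-B_s)/r$ the *end data* of $I$. Define operators $\mathsf R_{r,z}$ and $\mathsf D_{I,z}$ by
$$
E^0\Big[\eta_I\int_Ig(X)\cdot dY\,\Big|\,x,z\Big]=r\,(\mathsf R_{r,z}+\mathsf D_{I,z})g(x), \tag{9}
$$
where $\mathsf R$ comes from $dB$ and $\mathsf D$ from $-\beta_0\,dt$.

**2.5 Lemma:** Let $|z|\le1$.

a) The kernels of $\mathsf R_{r,z}$ and of $r^{-1}\mathsf D_{I,z}$ are dominated by that of a positive convolution operator $\mathsf N_{r,z}$, and $\omega_r*\mathsf N_{r,z}f\le C\,\omega_r*f$ for $f\ge0$.

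b) There are convolution operators $\mathsf Q_{r,z}$, with kernels bounded by $C\omega_r$, such that
$$
\int_{|z|\le1}\mathsf Q_{r,z}\mathsf R_{r,z}\,dz=\Pi_r-\Pi_{2r}.
$$

**Proof:** Let $V$ be a Brownian bridge from $0$ to $z$ on $[0,1]$, and $\eta=2V_{1/2}-z$. By scaling, $\mathsf R_{r,z}g(x)=E[\eta\int_0^1g(x+rV_s)\cdot dV_s]$.

a) We have $dV_s=d\tilde B_s+\frac{z-V_s}{1-s}ds$ and $\eta=\int_0^{1/2}(1-s)^{-1}d\tilde B_s$. So we may take
$$
\mathsf N_{r,z}f(x)=C\,E\int_0^1(1+|\eta|)\Big(1+\frac{|z-V_s|}{1-s}\Big)f(x+rV_s)\,ds .
$$
All moments of $|z-V_s|/\sqrt{1-s}$ are bounded, and $\omega_r(x+ry)\le(1+|y|)^{d+1}\omega_r(x)$. This proves a).

b) $\mathsf R_{r,z}$ is a matrix Fourier multiplier $R(r\nu,z)$. Put $\lambda(s)=\min(s,1-s)$. In each coordinate, $\mathrm{Cov}(\eta,V_s)=\lambda(s)$ and $\mathrm{Cov}(V_s,V_{s+u}-V_s)=-su$. A Gaussian computation on Riemann sums gives
$$
R(\nu,z)v=\int_0^1e^{is\nu\cdot z-s(1-s)|\nu|^2/2}\Big[\lambda'(s)\,v+i\lambda(s)\,\big(v\cdot(z-is\nu)\big)\,\nu\Big]ds .
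$$
For $z\perp\nu$, the symmetry $s\mapsto1-s$ reduces this to
$$
c(\nu)\,\big(i\,v\cdot z+\tfrac12v\cdot\nu\big)\,\nu,\qquad c(\nu)=\int_0^1\lambda(s)e^{-s(1-s)|\nu|^2/2}ds>0 .
$$
If $\nu\ne0$ and $R(\nu,z)v=0$ for all $|z|\le1$, then $v$ is orthogonal to $\nu$ and to $\nu^\perp$, so $v=0$. Hence $G(\nu)=\int_{|z|\le1}R^*R\,dz$ is smooth and invertible for $\nu\neq0$. The function
$$
(\theta(\nu)-\theta(2\nu))\,G(\nu)^{-1}R(\nu,z)^*
$$
is smooth in $(\nu,z)$ and compactly supported in $\nu$. Its value at $r\nu$ defines the multiplier $\mathsf Q_{r,z}$. $\Box$

**2.6 Proof of proposition 2.1:** The aim is to recover $g^{\otimes k}$ from $\mathcal E^g$ by a linear operator of small norm.

1) Choose dyadic numbers $h\asymp(\log\frac1\delta)^{-K-1}$ and $\underline r\asymp\delta^{(K+1)/\alpha}$. Put $\Pi'_h=\Pi_h$, and $\Pi'_r=\Pi_r-\Pi_{2r}$ for dyadic $r\in[\underline r,h)$. Since $\|g-\Pi_{\underline r}g\|_\infty\le C\underline r^{\alpha}$,
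$$
g^{\otimes k}=\sum_{\mathbf r}\Pi'_{r_1}g\otimes\dots\otimes\Pi'_{r_k}g+O(\delta^{K+1})\quad\text{in }H_k. \tag{10}
$$
The sum has $O(\log^k\frac1\delta)$ terms. In steps 2) to 5) we fix $\mathbf r$. After permuting variables, $r_1,\dots,r_j<h$ and $r_{j+1}=\dots=r_k=h$. Write $\mathbf r'=(r_1,\dots,r_j)$. Empty products are $1$.

2) Let $\mathbf e=(e_{j+1},\dots,e_k)$ run through tuples from the real trigonometric orthonormal basis of vector fields with frequencies $|\nu|\le2/h$. Let $\chi_{\mathbf e}$ be the product of the functionals $\chi(e_i)$, evaluated on consecutive blocks of length $\ell$ starting at time $1$. Let $\mathbf I=(I_1,\dots,I_j)$ run through tuples of disjoint windows of scales $r_1,\dots,r_j$, in any temporal order. Write $\pi_{\mathbf I}(x,z)$ for the joint density of their end data. For $U\in L^2(P^0)$ define
$$
U_{\mathbf I,\mathbf e}(x,z)=E^0\big[U\,\chi_{\mathbf e}\;\eta_{I_1}\otimes\dots\otimes\eta_{I_j}\mid x,z\big].
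$$
We claim that
$$
\sum_{\mathbf I}\int|U_{\mathbf I,\mathbf e}|^2\,\pi_{\mathbf I}\le C\|U\|^2. \tag{11}
$$

Let $\mathcal H_{\mathbf I}\subset L^2(P^0)$ consist of the variables $\Psi(x,z)\cdot\bigotimes_i\eta_{I_i}$. The integral in (11) is the squared norm of the projection on $\mathcal H_{\mathbf I}$ of $E^0[U\chi_{\mathbf e}\mid B_s,s\le1]$, a variable of norm at most $C\|U\|$. By Bessel's inequality it suffices to show that $\mathcal H_{\mathbf I}\perp\mathcal H_{\mathbf I'}$ whenever the two tuples differ as sets.

Let $I$ be a shortest window which occurs in only one of them, say in $\mathbf I$. Shorter windows of $\mathbf I'$ belong to $\mathbf I$, so they are disjoint from $I$. Windows of $\mathbf I'$ of the same length do not meet its interior. For longer windows, the endpoints and the midpoint are multiples of the length of $I$. Thus, in a product of elements of the two spaces, every factor except $\eta_I$ depends only on $B$ outside the interior of $I$. The product has mean zero, and (11) follows.

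3) Put $\pi=\sum_{\mathbf I}\pi_{\mathbf I}$. We show that, if all $|z_i|\le1$,
$$
\pi(x,z)\prod_{i\le j}r_i^2\ \ge\ c\,\underline r^{\,2\mu K}\,\mathcal T_{\mathbf r'}(x). \tag{12}
$$
Take an ordering $\sigma$ which attains $\mathcal T_{\mathbf r'}(x)$. Put $\rho_i=\rho(\sigma_{i-1},\sigma_i)$ and $t_i=r_{\sigma_i}^2+c'\rho_i^2$. Let $I_{\sigma_i}$ begin between $t_i$ and $3t_i$ after the end of its predecessor, or after time $0$ if $i=1$. For $c'$ and $h$ small, all windows fit into $(0,1]$.

There are at least $c'\rho_i^2/r_{\sigma_i}^2$ positions for $I_{\sigma_i}$. The gap before it has length of order $\rho_i^2$, and the displacement across the gap is at most $\rho_i$. So the gap contributes a density of at least $c\rho_i^{-d}$. The left side of (12) is therefore at least $c\prod_i\rho_i^{2-d}$. Since $\rho_i^{2-d}\ge\underline r^{\,2\mu}\rho_i^{-a}$, this proves (12).

4) Define
$$
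\bar U_{\mathbf e}=\frac1{r_1\cdots r_j}\sum_{\mathbf I}\frac{\pi_{\mathbf I}}{\pi}\,U_{\mathbf I,\mathbf e},\qquad
\mathsf A_{\mathbf r}U=\sum_{\mathbf e}\Big[\int_{|z_i|\le1}\Big(\bigotimes_{i\le j}\mathsf Q_{r_i,z_i}\Big)\bar U_{\mathbf e}(\cdot,z)\,dz\Big]\otimes\bigotimes_{i>j}\Pi_he_i .
$$
Jensen's inequality, (11) and (12) give
$$
\int_{|z_i|\le1}\int|\bar U_{\mathbf e}|^2\,\mathcal T_{\mathbf r'}\,dx\,dz\le C\underline r^{\,-2\mu K}\|U\|^2 .
$$
There are at most $Ch^{-dK}$ tuples $\mathbf e$. By both parts of lemma 2.2,
$$
\|\mathsf A_{\mathbf r}U\|_{H_k}\le Ch^{-dK}\underline r^{\,-\mu K}\|U\|. \tag{13}
$$

5) We evaluate $\mathsf A_{\mathbf r}$ at $U=\mathsf J_l(g^{\otimes l})$, $l\le k$. Cut $[0,L]$ into the $j$ windows, the $k-j$ blocks and the remaining intervals. By Chen's identity, $U$ is a sum of products of iterated integrals over these pieces, with orders adding up to $l$.

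A product which has order zero on some window or block contributes nothing to $U_{\mathbf I,\mathbf e}$. This follows from the Markov property, because $\eta_I$ and $\chi(e_i)$ are centered given the endpoints. Hence
$$
\mathsf A_{\mathbf r}\mathsf J_l(g^{\otimes l})=0\qquad\text{for }l<k. \tag{14}
$$
For $l=k$ one product survives, with order one on each window and block and order zero elsewhere. By lemma 2.4 and (9),
$$
U_{\mathbf I,\mathbf e}(x,z)=\prod_{i>j}\Big(\int e_i\cdot g\Big)\ \bigotimes_{i\le j}r_i\,(\mathsf R_{r_i,z_i}+\mathsf D_{I_i,z_i})g(x_i).
$$
Expand the tensor product. The term without any $\mathsf D$ does not depend on $\mathbf I$, so lemma 2.5 b) yields
$$
\mathsf A_{\mathbf r}\mathsf J_k(g^{\otimes k})=\Pi'_{r_1}g\otimes\dots\otimes\Pi'_{r_k}g+\mathsf E_{\mathbf r}\,g^{\otimes k}, \tag{15}
$$
where
$$
\mathsf E_{\mathbf r}=\Big\{\int_{|z_i|\le1}\Big(\bigotimes_{i\le j}\mathsf Q_{r_i,z_i}\Big)\sum_{\mathbf I}\frac{\pi_{\mathbf I}}{\pi}\Big[\bigotimes_{i\le j}(\mathsf R_{r_i,z_i}+\mathsf D_{I_i,z_i})-\bigotimes_{i\le j}\mathsf R_{r_i,z_i}\Big]dz\Big\}\otimes\Pi_h^{\otimes(k-j)} .
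$$
Each term in the square bracket contains a factor $\mathsf D$, and the weights $\pi_{\mathbf I}/\pi$ add up to one. So lemma 2.5 gives $|\mathsf E_{\mathbf r}m|\le Ch\,\omega_{\mathbf r}*|m|$ for every $m\in H_k$. By lemma 2.2 b), $\mathsf E_{\mathbf r}$ has norm at most $Ch$ on $H_k$.

6) Put $\mathsf A_k=\sum_{\mathbf r}\mathsf A_{\mathbf r}$ and $\mathsf E_k=\sum_{\mathbf r}\mathsf E_{\mathbf r}$. By the choice of $h$, the norm of $\mathsf E_k$ is at most $\frac12$ for small $\delta$. By (13), the norm of $\mathsf A_k$ is at most
$$
\Lambda=C\big(\log\tfrac1\delta\big)^C\,\delta^{-\mu K(K+1)/\alpha}.
$$
Choose $\mu$ with $\mu K^2(K+1)<\alpha\varepsilon$, so that $\Lambda^K\le C\delta^{-\varepsilon}$. For $k=K,K-1,\dots,1$ define $\mathsf B_k:L^2(P^0)\to H_k$ by
$$
\mathsf B_k=(1+\mathsf E_k)^{-1}\mathsf A_k\Big(1-\sum_{l=k+1}^K\mathsf J_l\mathsf B_l\Big).
$$
By lemma 2.3, its norm is at most $C\Lambda^K$. Put $\epsilon_k=\|\mathsf B_k\mathcal E^g-g^{\otimes k}\|_{H_k}$. From (8), (10), (14) and (15) we get $\epsilon_k\le C\Lambda(\delta^{K+1}+\sum_{l>k}\epsilon_l)$. Hence $\epsilon_k\le C\Lambda^K\delta^{K+1}$.

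Since $\mathcal T\ge c\prod_{i\ge2}|x_i-x_{i-1}|^{-a}$, the functional $\langle\kappa,\cdot\rangle$ has norm at most $C[\kappa]_a$ on $H_k$. The element $F$ which represents $U\mapsto\langle\kappa,\mathsf B_kU\rangle$ has the required properties. $\Box$

The construction uses only integrals of jointly measurable kernels, Neumann series and adjoints. So $F$ depends measurably on $(x_0,\beta_0,\kappa)$ as an element of the separable space $L^2(P^0)$. We fix a version which is jointly measurable in these arguments and the path.

**2.7 Proof of theorem 1.1:** Write $\beta=S(\vartheta,\cdot)+b$ and $n_0=\lfloor n/\log n\rfloor$.

1) We construct preliminary estimators from the first $n_0$ periods. Put $\epsilon_n=n^{-\alpha/(4\alpha+2d)}$. Take a finite subset of $\Theta\times\mathcal B$ whose drifts are $\epsilon_n$-dense in supremum norm. Its log-cardinality can be taken at most $C\epsilon_n^{-d/\alpha}=o(n_0\epsilon_n^2)$ [VW 96, section 2.7]. Let $(\zeta_0,\hat b)$ maximize the likelihood over this set.

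For a drift within $\epsilon_n$ of $\beta$, the log-likelihood ratio to $\beta$ exceeds $-n_0\epsilon_n^2$ with probability tending to one. For any drift $\beta'$ in the set, theorem A a) applied to pairs of periods gives
$$
E_\beta\Big(\frac{dP_{\beta'}}{dP_\beta}\Big)^{1/2}=E_{(\beta+\beta')/2}\exp\Big(-\frac18\int_0^{n_0}|\beta'-\beta|^2(t,\xi_t)\,dt\Big)\le e^{-cn_0\|\beta'-\beta\|_2^2}.
$$
By Markov's inequality and a union bound, the selected drift is within $C\epsilon_n$ of $\beta$ in $L^2$ with probability tending to one. Then (H2) gives $|\zeta_0-\vartheta|\le C\epsilon_n$. Hence $g:=b-\hat b$ satisfies $\|g\|_2\le C\epsilon_n$, and $\|g\|_\infty\le C\epsilon_n^{2\alpha/(2\alpha+d)}$ by Hölder continuity. So for some $c_0\in(0,\frac14)$, with probability tending to one,
$$
|\zeta_0-\vartheta|+\|g\|_\infty\le\delta:=n^{-c_0}. \tag{16}
$$

2) Take $\tau=\delta^{1/d}$ in (5). By theorem A c), the average of $\phi_\tau(x-\xi_{i+t-\tau})$ over $1\le i<n_0$ estimates $q(t,x)$ with mean square error at most $C\tau^{-d}/n_0$. Let $\hat q$ be its $L^2$-projection on the closed convex set of periodic functions satisfying (7). This set contains $q$. Thus, with probability tending to one,
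$$
\|\hat q-q\|_2\le\delta^{-2/3}n^{-1/2},\qquad \|\hat q-p\|_2\le C\sqrt\tau . \tag{17}
$$
We work on the event where (16) and (17) hold. Fix an integer $J$ with $\tau^{J/2}\le n^{-1}$, put $K=J+1$, and define $\varepsilon$ by $n^\varepsilon=\tau^{-1/8}$. These three numbers do not depend on $n$. Take $a$ and $L$ from proposition 2.1.

3) We describe one correction step. Let $\zeta\in\overline\Theta$ be computed from the data used so far, with $|\zeta-\vartheta|\le\delta$. The step uses the next $N$ periods, $n_0\le N\le n$, and we argue conditionally on the past. Put
$$
\beta_0=S(\zeta,\cdot)+\hat b,\qquad \tilde S=S(\vartheta,\cdot)-S(\zeta,\cdot),\qquad \varrho=n^{-1/2}+|\zeta-\vartheta| .
$$
Then $\beta=\beta_0+g+\tilde S$ and $\|\tilde S\|_\infty\le C|\zeta-\vartheta|$. Below, $\gamma>0$ is a small exponent independent of $n$.

Define $\hat w$ and $\hat{\mathcal I}$ by (2), with $(\zeta,\hat q)$ in place of $(\vartheta,p)$. Then $\hat w$ and $\hat{\mathcal I}^{-1}$ are bounded, and
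$$
\int_0^1\hat w(t,x)\,\hat q(t,x)\,dt=0\qquad\text{for every }x. \tag{18}
$$
With time integrals over the $N$ new periods, put $D=\frac1N\int\hat w(t,\xi_t)^\top(d\xi_t-\beta_0(t,\xi_t)dt)$. By (4),
$$
D=\frac1N\int\hat w^\top dW+\iint\hat w^\top\tilde S\,p+R+O_P(\delta N^{-1/2}),\qquad R=\iint\hat w^\top g\,p .
$$
By (18) we have $\iint\hat w^\top\dot S(\zeta,\cdot)\,\hat q=\hat{\mathcal I}$. So (H1) and (17) give
$$
D=\frac1N\int\hat w^\top dW+\hat{\mathcal I}(\vartheta-\zeta)+R+O_P(n^{-\gamma}\varrho). \tag{19}
$$

4) We show that the bias $R$ is essentially a polynomial in $g$ with small kernels. Iterating (5) gives $p=\sum_{j=0}^J(\mathsf K\beta)^jq+O(n^{-1})$, where $(\mathsf K\beta)f=\mathsf K(\beta f)$. Insert this in $R$. Replacing $q$ by $\hat q$ costs $O(\delta\|\hat q-q\|_2)$, and replacing $\beta$ by $\beta_0+g$ costs $O(\delta|\zeta-\vartheta|)$. The term $j=0$ then vanishes by (18). Hence
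$$
R=\sum_{j=1}^J\iint\hat w^\top g\;\big(\mathsf K(\beta_0+g)\big)^j\hat q+O(n^{-\gamma}\varrho).
$$
The sum expands into finitely many terms
$$
\pm\int\hat w(t,y_0)^\top g(y_0)\ \prod_{i=1}^j\big[\nabla\phi_{u_i}(y_{i-1}-y_i)\cdot v_i(t_i,y_i)\big]\ \hat q(t_j,y_j)\ dt\,du\,dy,
$$
with $v_i\in\{\beta_0,g\}$, $u_i\in[0,\tau]$ and $t_i=t-u_1-\dots-u_i$. Integrate out $t$, $u$ and those $y_i$ for which $v_i=\beta_0$. Call the remaining variables $x_1,\dots,x_k$, in their order. Each coordinate of the term equals $\langle\kappa,g^{\otimes k}\rangle$, with $k\le K$ and a known kernel $\kappa$. We claim that
$$
|\kappa(x)|\le C\tau^{1/4}\prod_{i=2}^k|x_i-x_{i-1}|^{1-d}. \tag{20}
$$

Suppose first that some $v_i$ equals $\beta_0$. In a convolution of $l$ factors evaluated at $x$, one argument has length at least $|x|/l$. So (6) gives $\Gamma^{*l}(x)\le C\tau^{(l-1)/2}|x|^{1-d}$. Together with $\int\Gamma\le C\sqrt\tau$, this shows that each eliminated $y_i$ gains a factor $\sqrt\tau$, and (20) holds.

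Suppose now that all $v_i$ equal $g$. Then $t$ occurs only in $\hat w$ and $\hat q$. By (18) we may replace $\hat q(t_j,y_j)$ by $\hat q(t_j,y_j)-\hat q(t,y_0)$. By (7) this difference is at most $C(\tau^{1/4}+\sum_i|y_i-y_{i-1}|^{1/2})$ in absolute value. Since $|x|^{1/2}\Gamma(x)\le C\tau^{1/4}|x|^{1-d}$, (20) holds again. This is the step at which oscillation is decisive.

As $2-2d+a>-d$, (20) implies $[\kappa]_a\le C\tau^{1/4}$.

5) We estimate $\langle\kappa,g^{\otimes k}\rangle$. Cut the $N$ periods into $\lfloor N/L\rfloor$ segments of length $L$. On each segment evaluate $F/Z$, with $F$ from proposition 2.1 for the observed starting point, and take the average.

Given the past, $F/Z$ has mean $E^0[F\mathcal E^{g+\tilde S}]$. By Gronwall's lemma, $\|\mathcal E^{g+\tilde S}-\mathcal E^g\|\le C\|\tilde S\|_\infty$. So, whatever the starting point, this mean is $\langle\kappa,g^{\otimes k}\rangle+O(\delta^{-\varepsilon}[\kappa]_a\,\varrho)$.

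To control fluctuations, consider on each segment the event $A=\{\mathcal E^{g+\tilde S}/Z\le n^\varepsilon\}$. Then
$$
E_\beta[(F/Z)^21_A]=E^0[F^2\,\mathcal E^{g+\tilde S}Z^{-1}1_A]\le n^\varepsilon\|F\|^2 .
$$
The variables $Z^{\pm1}$ and $\mathcal E^{g+\tilde S}$ have bounded moments of every order. Hence $P_\beta(A^c)\le Cn^{-2}$ and, by Cauchy–Schwarz, $E_\beta[|F/Z|1_{A^c}]\le Cn^{-1}\|F\|$. With probability tending to one, $A$ occurs on every segment. Chebyshev's inequality for the centered truncated terms, which are martingale differences, shows that the average equals
$$
\langle\kappa,g^{\otimes k}\rangle+O_P(n^\varepsilon[\kappa]_a\,\varrho).
$$
Summing over the kernels of step 4), we obtain a statistic $\hat R$. Since $n^\varepsilon\tau^{1/4}=\tau^{1/8}$, it satisfies $\hat R-R=O_P(n^{-\gamma}\varrho)$.

6) Define $\zeta'=\zeta+\hat{\mathcal I}^{-1}(D-\hat R)$. By (19),
$$
\zeta'-\vartheta=\hat{\mathcal I}^{-1}\frac1N\int\hat w^\top dW+O_P\big(n^{-\gamma}(n^{-1/2}+|\zeta-\vartheta|)\big). \tag{21}
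$$
Starting from $\zeta_0$, perform $\lceil1/(2\gamma)\rceil$ such steps with $N=n_0$, projecting on $\overline\Theta$ after each. By (21), all iterates stay within $\delta$ of $\vartheta$ with probability tending to one, and the last has error $O_P(n_0^{-1/2})$.

Let $\vartheta_n^*$ result from one more step, on the remaining $N\sim n$ periods. For this step the remainder in (21) is $o_P(n^{-1/2})$. By (H1) and (17), $\|\hat w-w\|_2$ and $\hat{\mathcal I}-\mathcal I$ are $o_P(1)$. The Itô isometry and theorem A a) allow us to replace $\hat w$ by $w$, and to extend the integral to $[0,n]$. This is (3). $\Box$

## 3. Constant signals

**3.1 Proof of theorem 1.2 b):** We construct a random field $g$ whose ratchet velocity cancels a constant signal $\vartheta_n$. We then compare the mixture of the laws $P_{\vartheta_n,g}$ with Wiener measure $P^0=P_{0,0}$.

1) Fix a unit vector $e$ and a smooth radial function $f\neq0$ supported in $\{|x|<\frac12\}$. Put $\psi=\nabla f+e\,\Delta f$ and
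$$
\Sigma_1(x)=\int\psi(x+y)\psi(y)^\top dy,\qquad U_1(x)=\int\psi(x+y)\,(f+\partial_ef)(y)\,dy .
$$
Since $\operatorname{div}\psi=\Delta(f+\partial_ef)$, integration by parts gives, with the divergence taken row by row,
$$
\operatorname{div}\Sigma_1=-\Delta U_1,\qquad U_1(0)=-\big(1-\tfrac1d\big)\|\nabla f\|_2^2\;e\neq0 .
$$
Because $d>4\alpha+4$, we can choose $\frac1{d-2}<v<u<\frac1{4\alpha+2}$. Let $r$ run through the dyadic numbers between $r_-=n^{-u}$ and $r_+=n^{-v}$. Their number is $J\asymp\log n$. For small $\epsilon>0$ put $\lambda=\epsilon/\sqrt{nJ}$ and
$$
\Sigma(x)=\lambda\sum_rr^{-1}\Sigma_1(x/r),\qquad U(x)=\lambda\sum_rU_1(x/r),\qquad\vartheta_n=-2U(0).
$$
Then $\operatorname{div}\Sigma=-\Delta U$, and $\vartheta_n$ is a multiple of $e$ with $|\vartheta_n|\asymp\epsilon\sqrt{\log n/n}$.

Let $g$ be the sum over $r$ of independent scalar white noises on $\mathbb T^d$ convolved with $\lambda^{1/2}r^{-(d+1)/2}\psi(\cdot/r)$. It is a smooth centered Gaussian field with covariance $\Sigma(x-y)$, and $\int g=0$. The usual bound for Gaussian suprema, applied to each summand and its gradient, gives
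$$
E\|g\|_\alpha\le C\sqrt{\lambda\log n}\;r_-^{-1/2-\alpha}\longrightarrow0 . \tag{22}
$$

2) Let $\hat g_t$ be the posterior mean of $g$ given the path up to time $t$. By the innovation theorem [LS 01, chapter 7], the density of the mixture with respect to $P^0$ is the stochastic exponential of $\int_0^n(\vartheta_n+\hat g_t(\xi_t))\cdot d\xi_t$. Gaussian integration by parts in Bayes' formula gives
$$
\hat g_t(y)=N_t(y)-\int_0^t\Sigma(y-\xi_s)\big(\vartheta_n+\hat g_t(\xi_s)\big)ds,\qquad N_t(y)=\int_0^t\Sigma(y-\xi_s)\,d\xi_s . \tag{23}
$$

We work under $P^0$. The expected occupation density on $[0,n]$, starting from $x$, is at most $C(|y-x|^{2-d}+n)$. Also
$$
|\Sigma(x)|+|\nabla U(x)|\le C\lambda\,(|x|+r_-)^{-1}1_{\{|x|\le r_+\}},\qquad nr_+^{d-2}\to0 .
$$
Therefore, for every starting point and every $y$,
$$
E^0\int_0^n|\Sigma|(y-\xi_s)\,ds\le C\lambda,\qquad E^0\int_0^n\big(|\Sigma|+|\nabla U|\big)^2(y-\xi_s)\,ds\le C\lambda^2J=\frac{C\epsilon^2}n . \tag{24}
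$$

By Khasminskii's lemma and the Burkholder inequality, $\int_0^n|\Sigma|(y-\xi_s)ds$ and $\sup_{t\le n}|N_t(y)|$ are $O(n^{-1/2})$ in every $L^k(P^0)$, uniformly in $y$. By Sobolev embedding, their Lipschitz constants in $y$ have expectation bounded by a power of $n$. A union bound over a grid of polynomial size shows that both are at most $n^{-1/3}$ for all $y$, with probability tending to one. On this event, (23) gives first $\|\hat g_t\|_\infty\le Cn^{-1/3}$ and then
$$
\sup_{t\le n}\|\hat g_t-N_t\|_\infty\le Cn^{-2/3}. \tag{25}
$$

3) Fix $t$ and consider the Brownian motion $\tilde B_s=\xi_t-\xi_{t-s}$. The left-point Riemann sums for $N_t(y)$ converge in probability, uniformly in $y$. At $y=\xi_t$ they are right-point sums for $\tilde B$. Hence
$$
N_t(\xi_t)=\int_0^t\Sigma(\tilde B)\,d\tilde B+\int_0^t\operatorname{div}\Sigma(\tilde B)\,ds .
$$
Now use $\operatorname{div}\Sigma=-\Delta U$ and Itô's formula for $U(\tilde B)$. The constant $2U(0)$ which appears cancels the signal:
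$$
\vartheta_n+N_t(\xi_t)=\int_0^t(\Sigma+2\nabla U)(\tilde B)\,d\tilde B-2U(\tilde B_t).
$$
By (24), the stochastic integral has second moment at most $C\epsilon^2/n$. Moreover, since $\tilde B_t=\xi_t-\xi_0$,
$$
\int_0^nE^0|U(\tilde B_t)|^2dt\le C\lambda^2J^2(r_+^2+nr_+^d)\to0 .
$$

4) By step 3) and (25), the bracket $V=\int_0^n|\vartheta_n+\hat g_t(\xi_t)|^2dt$ satisfies $\limsup_nP^0(V>\epsilon)\le C\epsilon$. The probability that $V\le\epsilon$ while the corresponding martingale exceeds $\epsilon^{1/3}$ in absolute value is at most $\epsilon^{1/3}$. So the total variation distance between $P^0$ and the mixture is at most $C\epsilon^{1/3}+o(1)$.

Fix $\epsilon$ so that this is eventually below $\frac14$. By (22), conditioning $g$ to lie in a given neighbourhood of $0$ in $\mathcal B_0$ changes the mixture by $o(1)$. Thus, for large $n$, every estimator errs by at least $|\vartheta_n|/2$ with probability at least $\frac14$ under $P^0$ or under the conditioned mixture. $\Box$

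**3.2 Proof of theorem 1.2 a):** In this range the path returns often enough for a bias correction with independent samples, in the manner of [RLTV 08]. The drift $\beta=\vartheta+b$ and the density $p$ do not depend on time, and $\vartheta=\int\beta$.

1) Choose $\alpha'\in(0,\alpha)$ and $a<d$ with $d-2<a<4\alpha'+2$. Put $h=n^{-1/(4\alpha'+2)}$, and in this proof let $q=\Pi_hp$. Schauder estimates for $\frac12\Delta p=\operatorname{div}(\beta p)$ bound $p$ in $C^{1+\alpha'}$, so $\|p-q\|_\infty\le Ch^{1+\alpha'}$. Since $\Pi_{2h}(p-q)=0$,
$$
\Big|\int\frac{\beta p}q-\vartheta\Big|=\Big|\int(p-q)\,(1-\Pi_{2h})\frac\beta q\Big|\le Ch^{1+2\alpha'}=Cn^{-1/2}. \tag{26}
$$

2) For an integer $J$ fixed below, take $J+2$ blocks of length $N\asymp n$, each preceded by a gap of length $\sqrt n$. By theorem A c) we may treat them as independent and stationary, at a cost of $o(1)$ in total variation. Theorem A also gives
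$$
\operatorname{Var}\Big(\frac1N\int_0^Nf(\xi_t)dt\Big)\le\frac CN\int\!\!\int\frac{|f(x)||f(y)|}{|x-y|^a}\,dx\,dy\le\frac CN\|f\|_2^2 . \tag{27}
$$
For $0\le i\le J$, let $\hat q_i$ be $\Pi_h$ applied to the normalized occupation measure of block $i$. It is unbiased for $q$. By (27) its pointwise variance is at most $Ch^{-a}/n$, a negative power of $n$.

Let $q_0$ be the $L^2$-projection of $\hat q_0$ on a fixed convex set, containing $q$, of functions with values in $[c,C]$ and Lipschitz constant at most $C$. By interpolation, $\|q_0-q\|_\infty=O_P(n^{-\gamma})$ for some $\gamma>0$ which does not depend on $J$. Fix $J\ge1/\gamma$ and put
$$
\hat w=\frac1{q_0}\sum_{j=0}^J\ \prod_{i=1}^j\Big(1-\frac{\hat q_i}{q_0}\Big),\qquad\hat\vartheta_n=\frac1N\int\hat w(\xi_t)\,d\xi_t,
$$
where the integral runs over the last block.

3) Given $q_0$, we have $E\|\hat w\|_2^2\le C$ and
$$
E\hat w=\frac{1-(1-q/q_0)^{J+1}}q=\frac1q+O_P(n^{-1}).
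$$
The function $\hat w$ is affine in each $\hat q_i$, $i\ge1$. The coefficient is independent of $\hat q_i$ and bounded in mean square. The Efron–Stein inequality and (27) therefore give $\operatorname{Var}(\int\hat w\beta p\mid q_0)\le C/n$.

Finally, given $\hat w$, the statistic $\hat\vartheta_n$ has mean $\int\hat w\beta p$ and variance at most $C\|\hat w\|_2^2/n$. With (26), this proves $\hat\vartheta_n-\vartheta=O_P(n^{-1/2})$. $\Box$

**3.3 Remark:** Theorem 1.2 does not cover the boundary case $d=4\alpha+4$, and part b) is a lower bound only. The estimator of theorem 1.1 depends on $\alpha$ and $M$, and we make no claim about its computational cost. State-dependent diffusion coefficients and a noncompact state space, both allowed in [HK 10] for scalar diffusions with known $b$, are not treated here.
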